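# How fast a change of width can inflate the norm of a Gaussian kernel expansion with fixed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian kernel expansion whose centres and coefficients stay fixed while the parameter $a$ of the kernel $\exp(-a\|x-v\|^2)$ increases. Herbster's loss bound for the K-LMS-NET algorithm rests on a lemma that controls the norm and the loss of such an expansion through its *surfeit*. We determine how far that lemma can be improved.

Call the derivative of the logarithm of the squared norm with respect to $\ln a$ the growth rate. For $m$ centres on a line, its supremum is exactly $(\xi_{m+1}^2-1)/2$, where $\xi_{m+1}$ is the largest zero of the Hermite polynomial $He_{m+1}$. Uniformly in the dimension, the supremum is $(2+o(1))m$, and multiplying $a$ by a fixed $\kappa>1$ inflates the squared norm by $(2\kappa-1)^{m+o(m)}$ in the worst case. Suppose instead that $a$ is fixed and the squared surfeit is at most $M$ times the squared norm. The largest growth rate is then $(2+o(1))\ln M/\ln\ln M$ on a fixed cube, and $\Theta(\sqrt M)$ on balls of fixed radius and unrestricted dimension. We deduce a surfeit-free form of the lemma that is optimal up to an absolute constant for $m\ge3$ when the bounds on norm and loss are at least one.

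## 1 Introduction

The main results of this note are examples, with matching upper bounds, that show how sensitive a Gaussian expansion can be to its width. Herbster [1, Lemma 1] showed that norm and loss increase little when the coefficients are reused at a slightly smaller width. A good predictor therefore yields an interval of good widths, and the length of this interval enters the loss bound of K-LMS-NET [1, 2]. On a domain of diameter $D$, his proof bounds the growth rate by $aD^2M$, where $M$ is the squared surfeit divided by the squared norm. This ratio is unbounded even for two centres.

We show that the growth rate with $m$ centres is always at most $8m$, and that the sharp leading term is $2m$ in every dimension (Theorem 2). On the line we find the exact supremum for every $m$ (Theorem 1). We also find the true dependence on the surfeit (Theorem 3) and the optimal interval of widths (Theorem 4). The lower bounds concern expansions with fixed coefficients; they are not lower bounds on minimax regret.

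The closest earlier result is Erdélyi's Bernstein inequality [3] for $P(t)=\sum_{j\le m}\beta_je^{-(t-v_j)^2}$. In $L^2(\mathbb R)$ it reads $\|P'\|_2\le C\sqrt m\,\|P\|_2$, with an unspecified constant $C$. Theorem 1 identifies the best factor as $\xi_{m+1}$. Applied to each of $n$ coordinates, Erdélyi's inequality gives a growth rate $O(m\min(m,n))$, which Theorem 2 reduces to $(2+o(1))m$. Mhaskar's multivariate inequality [4] requires separated centres. Pointwise bounds for univariate exponential sums appear in [5] for the Gaussian weight and in [6] for extrapolation from an interval. The inclusion between Gaussian spaces [7, Proposition 4.46] keeps the function fixed rather than its coefficients, and bounds the growth rate from below.

Several of our tools are known. Lemma 1 is a classical criterion for total positivity [8]. The passage from colliding centres to polynomials is the flat limit of kernel interpolation [9]. The truncation of a Hermite expansion in Theorem 3 is standard for Gaussian mixtures; see for example [10]. The steps that we believe to be new are the proof that colliding centres are extremal (Lemma 2) and its transfer to all dimensions without loss in the leading constant.

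### 1.1 Preliminaries and notation

For $a>0$ let $k_a(v,x)=\exp(-a\|v-x\|^2)$ on $\mathbb R^n$. An *expansion* $h$ consists of distinct centres $v_1,\dots,v_m$ and real coefficients $\beta_1,\dots,\beta_m$, not all zero. For each $a$ it defines
$$h_a=\sum_j\beta_jk_a(v_j,\cdot),\qquad \|h_a\|_a^2=\sum_{j,k}\beta_j\beta_kk_a(v_j,v_k)>0 .$$

The squared surfeit $S^2(h_a)$ of [1] is the infimum of $\|h^+\|_a^2+\|h^-\|_a^2$ over decompositions of $h_a$ into a positive and a negative combination of kernel functions. These functions are linearly independent and have positive inner products, so the infimum is attained by splitting the coefficients by sign. If the centres have diameter at most $D$, it follows that
$$\tfrac12e^{-aD^2}\|\beta\|_1^2\le S^2(h_a)\le\|\beta\|_1^2. \tag{1}$$

**Definition 1.** The *growth rate* of $h$ at $a$ is $\Gamma=a\frac{d}{da}\ln\|h_a\|_a^2$. For $\kappa\ge1$ put
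$$\Gamma_{m,n}=\sup\Gamma,\qquad \Lambda_{m,n}(\kappa)=\sup\frac{\|h_{\kappa a}\|_{\kappa a}^2}{\|h_a\|_a^2},$$
where both suprema are over expansions with at most $m$ centres in $\mathbb R^n$.

Equivalently, $\Lambda_{m,n}(\kappa)$ is the least $\Lambda$ such that the Gram matrices of any $m$ points satisfy $K_{\kappa a}\preceq\Lambda K_a$. Rescaling the centres shows that neither supremum depends on $a$. In the proofs we rescale so that $a=1/2$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\|\cdot\|_\gamma$ be the norm of the complex space $L^2(\gamma)$. To an expansion we associate
$$f(\omega)=\sum_j\beta_je^{i\langle\omega,v_j\rangle},\qquad d\nu_f=|f|^2d\gamma/\|f\|_\gamma^2 .$$
Write $Q(\kappa)=\|h_{\kappa a}\|_{\kappa a}^2$ and $\theta=1-1/\kappa$. The Gaussian characteristic function gives
$$Q(\kappa)=\int|f(\sqrt\kappa\,\omega)|^2d\gamma=\kappa^{-n/2}\int e^{\theta\|\omega\|^2/2}|f|^2d\gamma, \tag{2}$$
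$$\Gamma=\frac{Q'(1)}{Q(1)}=\frac12\Big(\int\|\omega\|^2d\nu_f-n\Big). \tag{3}$$
Let $T_sf=f(\cdot+s)$, and let $g$ have law $\gamma$. Since variances of independent Gaussians add,
$$Q(1+\delta)=\mathbb E\,\|T_{\sqrt\delta g}f\|_\gamma^2 . \tag{4}$$
We use (2)–(4) also when $f$ has complex coefficients or is a polynomial.

Let $\mathcal P_m$ be the complex polynomials in one variable of degree less than $m$. The monic Hermite polynomials $He_k$ are orthogonal for $\gamma$, with $He_k'=kHe_{k-1}$, and the polynomials $p_k=He_k/\sqrt{k!}$ are orthonormal. The largest zero $\xi_k$ of $He_k$ satisfies $\xi_k^2=4k+O(k^{1/3})$ [11, §6.32].

We need three concentration inequalities. Here $Z$ is a standard normal variable and $t\ge0$.

- **(C1)** $\mathbb Ee^{t\|g\|}\le e^{t\sqrt n+t^2/2}$ [12, Chapter 5].
- **(C2)** If $G$ is closed and $\gamma(G)\ge1/2$, then $\Pr(\operatorname{dist}(g,G)>t)\le\Pr(Z>t)$. This is Gaussian isoperimetry [12, Chapter 10].
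- **(C3)** If $Y_1,\dots,Y_n$ are Hermitian matrices of order at most $m$ and $\|\sum_iY_i^2\|\le\sigma^2$, then $\Pr(\|\sum_ig_iY_i\|\ge t)\le2m\,e^{-t^2/(2\sigma^2)}$ [13, Theorem 4.1].

## 2 Changing the width of an expansion whose centres lie on a line

In this section $n=1$. The following criterion [8, Chapter 2] lets us test a kernel on colliding points only. We include its short proof.

**Lemma 1.** *Let $K:\mathbb R^2\to\mathbb R$ be smooth, and suppose that*
$$W_r(x,y)=\det\big[\partial_x^j\partial_y^kK(x,y)\big]_{j,k=0}^{r-1}>0$$
*for all $x,y$ and all $r\le m$. Then $\det[K(x_j,y_k)]_{j,k=1}^r>0$ whenever $r\le m$, $x_1<\dots<x_r$ and $y_1<\dots<y_r$.*

*Proof.* Let $u_1,\dots,u_r$ be smooth functions such that the Wronskian $W(u_1,\dots,u_s)$ is everywhere positive for each $s\le r$. We claim that $\det[u_k(t_j)]>0$ for $t_1<\dots<t_r$.

This is clear for $r=1$. For $r>1$ put $w_k=(u_{k+1}/u_1)'$. Then $W(w_1,\dots,w_{s-1})=W(u_1,\dots,u_s)/u_1^s>0$. Dividing row $j$ by $u_1(t_j)$ and subtracting consecutive rows gives
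$$\det[u_k(t_j)]=\prod_ju_1(t_j)\int_{[t_1,t_2]\times\dots\times[t_{r-1},t_r]}\det[w_k(z_j)]_{j,k=1}^{r-1}\,dz,$$
which is positive by induction.

Fix $x$ and apply the claim to the functions $y\mapsto\partial_x^{j-1}K(x,y)$. We obtain $\det[\partial_x^{j-1}K(x,y_k)]_{j,k=1}^s>0$ for all $s\le r$. These determinants are the Wronskians of $K(\cdot,y_1),\dots,K(\cdot,y_s)$, so a second application of the claim finishes the proof. ∎

**Lemma 2.** *Let $\Phi(z)$ be $z^2$, or $\cosh(sz)$ with $s$ real, or $e^{\theta z^2/2}$ with $0\le\theta<1$. Put*
$$B_m(\Phi)=\max\Big\{\int\Phi|p|^2d\gamma:\ p\in\mathcal P_m,\ \|p\|_\gamma=1\Big\}.$$
*Every sum $f(\omega)=\sum_{j\le m}\beta_je^{i\omega v_j}$ with real $v_j$ and complex $\beta_j$ satisfies*
$$\int\Phi|f|^2d\gamma\le B_m(\Phi)\,\|f\|_\gamma^2 . \tag{5}$$
*The constant is best possible, even for real coefficients and centres in an arbitrarily short interval.*

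*Proof.* Each choice of $\Phi$ is entire, even and real on $\mathbb R$. Each also satisfies
$$\operatorname{Re}\Phi(\omega+iu)\le\Phi(\omega)\qquad(\omega,u\in\mathbb R). \tag{6}$$
Indeed, the left side is $\omega^2-u^2$ in the first case, $\cosh(s\omega)\cos(su)$ in the second, and at most $e^{\theta(\omega^2-u^2)/2}$ in the third.

Fix $\lambda>B_m(\Phi)$ and consider the smooth, real, symmetric kernel
$$K(x,y)=\int(\lambda-\Phi(\omega))\,e^{i\omega(x-y)}d\gamma(\omega).$$
Put $u=x-y$. We differentiate under the integral, complete the square and shift the contour by $iu$. The shift is valid because the integrand has Gaussian decay in every horizontal strip. The result is
$$\partial_x^j\partial_y^kK=i^{j-k}e^{-u^2/2}\int(\omega+iu)^{j+k}\big(\lambda-\Phi(\omega+iu)\big)d\gamma(\omega).$$
The factors $i^{j-k}$ cancel in the determinant. The change of basis from $(\omega+iu)^j$ to $\omega^j$ is triangular with unit diagonal. Applying it to both rows and columns gives
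$$W_r(x,y)=e^{-ru^2/2}\det C_r(u),\qquad C_r(u)=\Big[\int\omega^{j+k}\big(\lambda-\Phi(\omega+iu)\big)d\gamma\Big]_{j,k=0}^{r-1}.$$

Let $r\le m$, let $0\ne b\in\mathbb C^r$, and put $p(\omega)=\sum_jb_j\omega^j$. By (6),
$$\operatorname{Re}\,b^*C_r(u)b\ge\int(\lambda-\Phi)|p|^2d\gamma>0 .$$
Thus $C_r(u)$ is nonsingular for every $u$, and $C_r(0)$ is positive definite. The function $W_r$ is real, continuous and nowhere zero, and it is positive when $x=y$. Hence it is positive everywhere.

Merge equal centres and put the rest in increasing order. By Lemma 1 the leading principal minors of $[K(v_j,v_k)]$ are positive, so this matrix is positive definite. Therefore $\int(\lambda-\Phi)|f|^2d\gamma\ge0$. Letting $\lambda$ decrease to $B_m(\Phi)$ proves (5).

For sharpness, note that $\Phi$ is real and even, so a maximizing polynomial may be chosen real and either even or odd. Up to a unimodular factor it is then $\sum_{k<m}b_k(i\omega)^k$ with real $b_k$. The sums
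$$f_\epsilon(\omega)=\sum_{k<m}b_k\Big(\frac{e^{i\epsilon\omega}-1}{\epsilon}\Big)^k \tag{7}$$
have real coefficients and centres among $0,\epsilon,\dots,(m-1)\epsilon$. As $\epsilon\to0$ they converge pointwise to that polynomial, and they are bounded by $\sum_k|b_k||\omega|^k$. Dominated convergence applies to both sides of (5). Finally, translating the centres does not change $|f_\epsilon|$. ∎

**Theorem 1.** *For every $m\ge1$,*
$$\Gamma_{m,1}=\frac{\xi_{m+1}^2-1}{2}=2m+O(m^{1/3}). \tag{8}$$
*For every $\kappa\ge1$, the number $\Lambda_{m,1}(\kappa)$ is the largest eigenvalue of the matrix $\big[\int p_j(\sqrt\kappa\omega)p_k(\sqrt\kappa\omega)d\gamma\big]_{j,k=0}^{m-1}$, and*
$$\frac{(2\kappa-1)^{m-1}}{2m-1}\le\Lambda_{m,1}(\kappa)\le m(2\kappa-1)^{m-1}. \tag{9}$$

*Proof.* Gauss quadrature at the zeros of $He_{m+1}$ has positive weights and is exact up to degree $2m+1$. Hence $\int\omega^2|p|^2d\gamma\le\xi_{m+1}^2\|p\|_\gamma^2$ on $\mathcal P_m$. Equality holds for
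$$p(\omega)=\frac{He_{m+1}(\omega)}{\omega^2-\xi_{m+1}^2}, \tag{10}$$
which vanishes at every node except $\pm\xi_{m+1}$. Thus $B_m(z^2)=\xi_{m+1}^2$, and (8) follows from (3) and Lemma 2. The eigenvalue formula follows from (2) and Lemma 2.

The identity $He_k(\omega+s)=\sum_j\binom kjs^jHe_{k-j}(\omega)$ gives
$$\|T_sp_k\|_\gamma^2=\sum_{j=0}^k\binom kj\frac{s^{2j}}{j!}. \tag{11}$$
Let $\delta=\kappa-1$. By (4), the $k$th diagonal entry of the matrix is
$$\mathbb E\|T_{\sqrt\delta Z}\,p_k\|_\gamma^2=\sum_{j=0}^k\binom kj\binom{2j}j\Big(\frac\delta2\Big)^j. \tag{12}$$
Since $4^j/(2j+1)\le\binom{2j}j\le4^j$, this lies between $(1+2\delta)^k/(2k+1)$ and $(1+2\delta)^k$. The matrix is positive semidefinite, so its largest eigenvalue lies between its last diagonal entry and its trace. This proves (9). ∎

For $m=1,2,3$ the rate (8) equals $0$, $1$ and $1+\sqrt6/2$. By Plancherel's theorem, the exact value in (8) is equivalent to the sharp Bernstein inequality
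$$\|P'\|_{L^2(\mathbb R)}\le\xi_{m+1}\|P\|_{L^2(\mathbb R)},\qquad P(t)=\sum_{j=1}^m\beta_je^{-(t-v_j)^2}.$$

## 3 Changing the width of an expansion in any dimension

Fix at most $m$ centres in $\mathbb R^n$, and let $V\subset L^2(\gamma)$ be the complex span of the functions $e^{i\langle\omega,v_j\rangle}$. Each translation $T_s$ maps $V$ to itself, and $\|T_s\|$ denotes its norm on $V$. A translation acts along parallel lines, so Lemma 2 bounds it in every dimension. For $r\ge0$ put
$$\psi(r)=\min\Big\{e^{2r\sqrt{m-1}},\ \sum_{k<m}\|T_rp_k\|_\gamma^2\Big\}.$$
By (11), $\psi$ is nondecreasing.

**Lemma 3.** *For every $s\in\mathbb R^n$ we have $\|T_s\|^2\le2\psi(\|s\|)$.*

*Proof.* On $\mathcal P_m$, differentiation has norm $\sqrt{m-1}$ and $T_{\pm r}=\exp(\pm r\,d/d\omega)$. The second expression in $\psi$ is the squared Hilbert–Schmidt norm of $T_{\pm r}$ on $\mathcal P_m$. Hence both translations have squared norm at most $\psi(r)$ there.

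For a polynomial or exponential sum $u$ on the line,
$$\|T_ru\|_\gamma^2+\|T_{-r}u\|_\gamma^2=2e^{-r^2/2}\int\cosh(r\omega)|u|^2d\gamma .$$
Taking $u\in\mathcal P_m$ shows that $e^{-r^2/2}B_m(\cosh rz)\le\psi(r)$. Lemma 2 then gives $\|T_ru\|_\gamma^2\le2\psi(r)\|u\|_\gamma^2$ for every exponential sum with at most $m$ real frequencies.

The restriction of $f\in V$ to a line parallel to $s$ is such a sum. Apply the last inequality on each of these lines with $r=\|s\|$, and integrate over $s^\perp$. ∎

**Theorem 2.** *For all $m\ge2$, $n\ge1$ and $\kappa\ge1$ we have $\Gamma_{m,n}\le8m$, and hence $\Lambda_{m,n}(\kappa)\le\kappa^{8m}$. Moreover, with an absolute constant $C$,*
$$\frac{\xi_{m+1}^2-1}2\le\Gamma_{m,n}\le2m+Cm^{2/3}(\ln m)^{1/3}, \tag{13}$$
$$\frac{(2\kappa-1)^{m-1}}{2m-1}\le\Lambda_{m,n}(\kappa)\le2m\,(2\kappa-1)^{m-1}e^{6\sqrt{(\kappa-1)m\ln(4m)}}. \tag{14}$$
*In particular, as $m\to\infty$ with $\kappa$ fixed, $\Gamma_{m,n}/m\to2$ and $\Lambda_{m,n}(\kappa)^{1/m}\to2\kappa-1$, uniformly in $n$.*

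*Proof.* The lower bounds follow from Theorem 1 by placing the centres on a line. The function $Q$ depends on the centres only through their distances, so for the upper bounds we may take $n=m-1$.

Let $f\in V$ have $\|f\|_\gamma=1$, and let $\kappa=1+\delta>1$. Jensen's inequality in (2), together with (3), gives
$$\ln Q(1+\delta)\ge\frac{\delta}{1+\delta}\Big(\Gamma+\frac n2\Big)-\frac n2\ln(1+\delta).$$
Since $(1+\delta)\ln(1+\delta)\le\delta+\delta^2/2$, it follows that
$$\Gamma\le\frac{1+\delta}\delta\ln Q(1+\delta)+\frac{n\delta}4 . \tag{15}$$

We first prove the bound $8m$. By (4), Lemma 3 and (C1),
$$Q(3/2)\le2\,\mathbb Ee^{\sqrt{2(m-1)}\|g\|}\le2e^{(1+\sqrt2)(m-1)}.$$
Then (15) gives
$$\Gamma\le3\ln2+\big(3+3\sqrt2+\tfrac18\big)(m-1)\le8m .$$
This holds at every width, and integration with respect to $\ln a$ gives $\Lambda_{m,n}(\kappa)\le\kappa^{8m}$. By (3) we also have
$$\int\|\omega\|^2|f|^2d\gamma\le17m\,\|f\|_\gamma^2\qquad(f\in V). \tag{16}$$

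Next we bound a typical translation. Let $Y_i$ be the Hermitian operator on $V$ that multiplies by $\omega_i$ and then projects orthogonally onto $V$. Put $Y(s)=\sum_is_iY_i$. Gaussian integration by parts gives
$$\frac d{dt}\|T_{ts}f\|_\gamma^2=\int\langle s,\omega\rangle|T_{ts}f|^2d\gamma\le\|Y(s)\|\,\|T_{ts}f\|_\gamma^2,$$
so $\|T_s\|^2\le e^{\|Y(s)\|}$.

Projection does not increase norms, so (16) implies $\|\sum_iY_i^2\|\le17m$. By (C3), the closed set
$$G=\{s:\|Y(s)\|\le\rho\},\qquad\rho=6\sqrt{m\ln(4m)},$$
has $\gamma(G)\ge1/2$. Let $g'$ be a point of $G$ nearest to $g$, and factor $T_{\sqrt\delta g}=T_{\sqrt\delta g'}T_{\sqrt\delta(g-g')}$. The first factor has squared norm at most $e^{\rho\sqrt\delta}$, and Lemma 3 bounds the second. By (C2), the distance $\|g-g'\|$ is stochastically dominated by $|Z|$. Therefore (4) yields
$$Q(1+\delta)\le2e^{\rho\sqrt\delta}\,\mathbb E\,\psi(\sqrt\delta|Z|). \tag{17}$$

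The second expression in $\psi$ and (12) bound the expectation by $m(1+2\delta)^{m-1}$, which proves (14). The first expression bounds it by $2e^{2m\delta}$. Substituting the latter bound into (17) and (15) gives
$$\Gamma\le(1+\delta)\Big(2m+\frac\rho{\sqrt\delta}+\frac{\ln4}\delta\Big)+\frac{m\delta}4 .$$
The choice $\delta=(\ln(4m)/m)^{1/3}$ proves (13). ∎

We do not know whether $\Gamma_{m,n}=\Gamma_{m,1}$ exactly for all $m$ and $n$.

## 4 Bounding the growth rate by the surfeit alone

We now allow any number of centres and assume instead that
$$S^2(h_a)\le M\|h_a\|_a^2. \tag{18}$$
Inequality (17) of [1] then gives $\Gamma\le aD^2M$. The true dependence on $M$ is much weaker, and it changes when the dimension is allowed to grow.

**Theorem 3.** *Fix $a>0$ and let $M\to\infty$.*

*(a) Fix $n$ and a bounded set $X\subset\mathbb R^n$ that contains a segment, such as a cube. Over expansions with centres in $X$ that satisfy (18),*
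$$\sup\Gamma=(2+o(1))\frac{\ln M}{\ln\ln M}.$$

*(b) Fix $R>0$. Over all dimensions and all expansions with centres in a ball of radius $R$ that satisfy (18), $\sup\Gamma=\Theta(\sqrt M)$. The constants depend only on $aR^2$.*

*Proof.* For the upper bounds normalize $\|f\|_\gamma=1$. Then (1) and (18) give $\|\beta\|_1^2=O(M)$, and the triangle inequality gives $\|\beta\|_1\ge1$. Fix $\epsilon\in(0,1)$.

*Upper bound in (a).* Put $U=\int\|\omega\|^2|f|^2d\gamma$. Integration by parts and the Cauchy–Schwarz inequality give
$$U\le n+2\sqrt U\,\|\nabla f\|_\gamma\le n+U/2+2\|\nabla f\|_\gamma^2 .$$
By (3), $\Gamma\le n/2+2\|\nabla f\|_\gamma^2$.

Let $f_k$ be the component of $f$ of Hermite degree $k$. Then $\sum_k\|f_k\|_\gamma^2=1$ and $\|\nabla f\|_\gamma^2=\sum_kk\|f_k\|_\gamma^2$. The component of degree $k$ of $e^{i\langle\omega,v\rangle}$ has squared norm $e^{-\|v\|^2}\|v\|^{2k}/k!$. If $R$ bounds the norms of the rescaled centres, we obtain $\|f_k\|_\gamma^2\le\|\beta\|_1^2R^{2k}/k!$. Hence for every positive integer $J$,
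$$\|\nabla f\|_\gamma^2\le J+\|\beta\|_1^2\,R^{2J+2}e^{R^2}/J!\,.$$
Take $J=\lceil(1+\epsilon)\ln M/\ln\ln M\rceil$. Then $J!=M^{1+\epsilon+o(1)}$ and $R^{2J}=M^{o(1)}$, so the last term tends to zero. Thus $\Gamma\le2J+O(1)$, and $\epsilon$ was arbitrary.

*Lower bound in (a).* Let $k\to\infty$, and let $p$ be the polynomial (10) of degree $k$, normalized so that $\|p\|_\gamma=1$. The proof of Theorem 1, applied to $p$ and to $up(u)$, gives
$$\int u^2p^2d\gamma=(4+o(1))k,\qquad\int u^4p^2d\gamma=O(k^2). \tag{19}$$
Put
$$t=\frac1{k\ln k},\qquad u(\omega)=\frac{\sin t\omega}t,\qquad f(\omega)=i^kp(u(\omega)).$$
Since $p$ has the parity of $k$, the function $f$ is an exponential sum with real coefficients. Its centres lie within $1/\ln k$ of the origin, so for large $k$ they fit into the given segment.

The leading coefficient of $p$ is at most $1/\sqrt{k!}$, because $p$ has norm one. Its zeros are $O(\sqrt k)$, and so are at most $1/t$ in absolute value for large $k$. Factoring $p$ into linear terms therefore gives
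$$\|\beta\|_1^2\le(2/t)^{2k}/k!=k^{k+o(k)}. \tag{20}$$

Let $I=[-b,b]$ with $b^2=k\sqrt{\ln k}$. Uniformly on $I$ we have $u'=1+o(1)$ and $0\le\omega^2-u^2\le t^2b^4/3=o(1)$. The substitution $u=u(\omega)$ thus turns $d\gamma(\omega)$ on $I$ into $(1+o(1))\,d\gamma(u)$ on $u(I)$.

The endpoints of $u(I)$ are $\pm(1+o(1))b$. By the fourth moment in (19), its complement contributes $o(1)$ to $\int p^2d\gamma$ and $o(k)$ to $\int u^2p^2d\gamma$. Consequently
$$\int_I|f|^2d\gamma=1+o(1),\qquad\int_I\omega^2|f|^2d\gamma\ge(4-o(1))k .$$
Outside $I$ we have $\omega^2\ge4k$ for large $k$. It follows that $\int\omega^2d\nu_f\ge(4-o(1))k$, and so $\Gamma\ge(2-o(1))k$.

We also have $\|f\|_\gamma^2\ge1-o(1)$. By (1) and (20), condition (18) holds for large $M$ with $k=\lfloor(1-\epsilon)\ln M/\ln\ln M\rfloor$. This proves (a).

*Upper bound in (b).* We have $Q(\kappa)=\sum_{j,k}\beta_j\beta_ke^{-\kappa d_{jk}}$ with $d_{jk}\ge0$. Since $x^2e^{-x/2}\le4$ for $x\ge0$, it follows that $|Q''(\kappa)|\le4\|\beta\|_1^2$ for $\kappa\ge1/2$. With $t=1/(2\|\beta\|_1)\le1/2$, Taylor's theorem gives
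$$0\le Q(1-t)\le1-t\Gamma+2t^2\|\beta\|_1^2 .$$
Hence $\Gamma\le3\|\beta\|_1=O(\sqrt M)$.

*Lower bound in (b).* Let $q=e^{-aR^2}$, let $t=\sqrt{5/M}\le1$, and take $n\ge t^{-2}$. Place the coefficient $-(q+t)$ at the origin, and the coefficient $1/n$ at each of $n$ orthogonal vectors of length $R$. Then
$$Q(\kappa)=(q+t-q^\kappa)^2+(1-q^{2\kappa})/n .$$
Thus $t^2\le Q(1)\le2t^2$ and $Q'(1)\ge2tq\ln(1/q)$. Also $S^2(h_a)\le(q+t)^2+1\le5$. So (18) holds, and $\Gamma\ge q\ln(1/q)\sqrt{M/5}$. ∎

## 5 Predicting with the K-LMS-NET algorithm without a bound on the surfeit

We return to the full statement of Herbster's lemma, which controls loss as well as norm. For a data sequence $(x_1,y_1),\dots,(x_\ell,y_\ell)$ in $\mathbb R^n\times\mathbb R$, write $\operatorname{Loss}(u)=\sum_t(y_t-u(x_t))^2$.

Fix $m,n,\ell$, constants $H,L\ge1$, and $c\in(0,1]$. Consider all expansions with at most $m$ centres, and all data sequences of length $\ell$, such that $\|h_a\|_a\le H$ and $\operatorname{Loss}(h_a)\le L$. Let $\Delta$ be the supremum of those $\delta$ for which all of them satisfy
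$$\|h_b\|_b^2\le\|h_a\|_a^2+c,\qquad\operatorname{Loss}(h_b)\le\operatorname{Loss}(h_a)+c\qquad(a\le b\le(1+\delta)a). \tag{21}$$
Put
$$d=\min(m,n),\qquad N=\max\big\{mH^2,\ H\sqrt{d\ell L}\big\}.$$

**Theorem 4.** *Let $H,L\ge1$ and $c\in(0,1]$. For all $m,n,\ell\ge1$, the inequalities (21) hold with $\delta=c/(16N)$. If $m\ge3$, then*
$$\frac c{16N}\le\Delta\le\frac{3c}{2N}.$$

*Proof.* Let $\delta=c/(16N)$, so that $8m\delta\le1/2$. The bound $\Gamma\le8m$ of Theorem 2 holds trivially for $m=1$ as well. It shows that the squared norm increases by at most $(e^{8m\delta}-1)H^2\le16m\delta H^2\le c$.

To bound the change in a prediction, move the pattern $x$ to the origin and restrict to the span of the centres, whose dimension is some $d'\le d$. Then $h_{\kappa a}(0)=\int f(\sqrt\kappa\omega)d\gamma$. Its derivative at $\kappa=1$ is $\frac12\int(\|\omega\|^2-d')f\,d\gamma$. The variance of $\|\omega\|^2$ is $2d'$, so the Cauchy–Schwarz inequality gives, at every width,
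$$\Big|b\frac{\partial}{\partial b}h_b(x)\Big|\le\sqrt{d/2}\,\|h_b\|_b .$$
On our interval $\|h_b\|_b\le e^{1/4}H\le\sqrt2H$, so each prediction changes by at most $\delta H\sqrt d$. The vector of all $\ell$ predictions therefore moves by at most $c/(16\sqrt L)$ in Euclidean norm. The loss increases by at most $c/8+c^2/256\le c$. This proves (21).

For the upper bound on $\Delta$ we give two examples. First take the expansions (7) converging to $i^{m-1}p_{m-1}$, scale them to norm $H$, and let $y_t=h_a(x_t)$. By (12), the increase in squared norm at $(1+\delta)a$ has a limit of at least $(m-1)\delta H^2$. Hence
$$\Delta\le\frac c{(m-1)H^2}\le\frac{3c}{2mH^2}.$$

Second, let $r=\min(n,\lfloor(m-1)/2\rfloor)$, so that $r\ge d/4$. The sum
$$f_\epsilon(\omega)=\sum_{i=1}^r\Big(\frac{2-2\cos\epsilon\omega_i}{\epsilon^2}-1\Big)$$
has real coefficients and at most $2r+1\le m$ centres. As $\epsilon\to0$ it converges, with a polynomial majorant, to $p=\sum_{i\le r}(\omega_i^2-1)$. We have $\|p\|_\gamma^2=2r$ and $\int p(\sqrt{1+\delta}\,\omega)d\gamma=r\delta$. After scaling to norm $H$, the change in the prediction at the origin therefore tends to $H\delta\sqrt{r/2}$.

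Take $x_t=0$ and $y_t=h_a(0)-\sqrt{L/\ell}$ for all $t$. The loss at $a$ is $L$, and its increase has a limit of at least $H\delta\sqrt{2r\ell L}$. Hence $\Delta\le\sqrt2\,c/(H\sqrt{d\ell L})$. The two examples together give $\Delta\le3c/(2N)$. ∎

Both examples fit into an arbitrarily small cube.

The K-LMS-NET algorithm runs one LMS unit with kernel $k_{s_0\alpha}$ for each $\alpha\in[0,1]$, where $s_0$ is a fixed scale, and combines the units by exponential weights. We use the following bound [1, Theorem 1], proved in [2]. Let the outcomes lie in $[r_1,r_2]$, and let $A\subseteq[0,1]$ have Lebesgue measure $\mu(A)>0$. Suppose that for each $\alpha\in A$ some $u_\alpha$ in the space of $k_{s_0\alpha}$ has norm at most $\hat H$ and loss at most $\hat L$. With learning rate $\eta=(1+\sqrt{\hat L}/\hat H)^{-1}$, the total square loss of the algorithm is at most
$$\sup_{\alpha\in A}\operatorname{Loss}(u_\alpha)+2\sqrt{\hat L}\hat H+\hat H^2+2(r_2-r_1)^2\ln\frac1{\mu(A)} . \tag{22}$$

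**Theorem 5.** *Let $H,L\ge1$ and $c\in(0,1]$. Tune K-LMS-NET as above with $\hat H^2=H^2+c$ and $\hat L=L+c$, and run it on any sequence of $\ell$ examples in $\mathbb R^n\times[r_1,r_2]$. Let $0<\alpha\le(1+c/(16N))^{-1}$ and $a=s_0\alpha$. For every expansion with at most $m$ centres, $\|h_a\|_a\le H$ and $\operatorname{Loss}(h_a)\le L$,*
$$\sum_{t=1}^\ell(y_t-\hat y_t)^2\le\operatorname{Loss}(h_a)+2\sqrt{\hat L}\hat H+\hat H^2+c+2(r_2-r_1)^2\ln\frac{16N}{c\alpha}. \tag{23}$$
*With $N$ replaced throughout by $\ell H\max(H,\sqrt L)$, the same holds for every function of norm at most $H$ and loss at most $L$ in the complete Hilbert space of $k_a$.*

*Proof.* Apply (22) and Theorem 4 with $A=[\alpha,(1+c/(16N))\alpha]$. For the last statement, project the function onto the span of the $k_a(x_t,\cdot)$. This preserves its predictions, does not increase its norm, and leaves at most $\ell$ centres. A zero projection satisfies (21) trivially. ∎

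The last form of (23) involves neither the surfeit, the dimension nor the diameter. It does contain $\ln(1/\alpha)$ and $\ln L$, so the bound of [1, Theorem 2] can still be smaller for particular predictors.
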